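# Optimal Lightpath Establishment Beyond Tree Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*— Maximizing the one-hop traffic on one wavelength of an optical network means finding a maximum-weight set of link-disjoint paths. Xue *et al.* gave a fast exact algorithm for trees, for use in a heuristic that cuts a general network into trees. We ask which other topologies could replace the tree, and answer this for every class of simple graphs closed under topological minors. The problem is NP-hard, even with unit weights, if the class contains one of five explicit families. On every other such class it is solvable in deterministic polynomial time. We also give a randomized algorithm with running time $2^k(NB)^{O(1)}$, where $k$ is the largest cyclomatic number of a 2-edge-connected component, $N$ is the number of nodes and demands, and $B$ bounds the integer weights. In particular, the maximum edge-disjoint paths problem has a randomized fixed-parameter algorithm in the cyclomatic number.**

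***Index Terms*— WDM networks, edge-disjoint paths, complexity dichotomy, maximum matching, parameterized algorithms.**

## I. Introduction

In a wavelength-division multiplexed (WDM) network, two lightpaths on the same wavelength cannot share a link. Datta *et al.* [4] assign wavelengths one at a time. They split the network into link-disjoint trees and establish the most valuable set of lightpaths in each. Xue *et al.* [25] solved this tree problem, called **OLET**, in $O(n^2+n\mathcal D^2)$ time for $n$ nodes and maximum degree $\mathcal D$. The underlying combination of matching and dynamic programming goes back to Tarjan [23] and Garg *et al.* [12].

The scheme needs trees only because they can be solved exactly, and it gives up every lightpath that would cross from one tree to another. It is therefore natural to ask which other topologies can be solved exactly.

Several cases are known. The unit-weight problem is polynomial for each fixed cyclomatic number (Bentz [1]). It is NP-hard on planar graphs of maximum degree three [19], on the graphs $K_{2,r}$ [8], and on trees of rings [7]. Deciding whether *all* demands can be routed is better understood. That problem has a linear kernel in the cyclomatic number [10]. It is also fixed-parameter tractable in treewidth plus maximum degree [11] and in slim tree-cut width [9]. Marx and Wollan [18] classified node-disjoint paths problems by their demand patterns. We know of no corresponding classification of our problem by topology.

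In this paper, we give one for all classes closed under topological minors, which include all minor-closed classes. Exactly five families cause hardness. Two are the families of [19] and [8], and the other three are obtained by gluing copies of a graph with four or five nodes at a common hub. The boundary is delicate. Any number of triangles may share a hub, and each may carry one pendant link away from the hub, without making the problem hard. A second such link on each triangle makes it NP-hard. Triangles sharing a hub have unbounded degree, cyclomatic number and slim tree-cut width [9], so none of these parameters describes the boundary.

Our second result concerns networks close to a tree. If $k$ links lie outside a spanning tree, one can guess the paths that use them, but the exponent of the running time then grows with $k$. We show that it suffices to control the *parity* of the load on those links. This gives a randomized $2^k(NB)^{O(1)}$ time algorithm. To our knowledge, no algorithm with exponent independent of $k$ was known, even for unit weights. For unit weights and *node*-disjoint paths, Lampis and Vasilakis [16] obtained $2^{O(k)}N^{O(1)}$ time. Their branching relies on at most two links being used at each node, which fails here.

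Section II fixes the terminology. Section III presents the polynomial time algorithm, and Section IV completes the classification. Section V presents the parity algorithm, and Section VI concludes.

## II. Definitions and Notations

A network is a simple undirected graph $G=(V,E)$ with $n$ nodes and $m$ links. Since components can be solved separately, we assume that the input network is connected.

*Definition 2.1:* [Optimal Lightpath Establishment (**OLE**)] We are given $G$ and a list $R$ of **demands**. Each demand $d$ has two distinct end nodes and an integer weight $w_d\ge0$. A **routing** selects some demands and joins the ends of each by one path, so that the paths are pairwise link-disjoint. Its **gain** is the total weight selected. The task is to find a routing of maximum gain, and this maximum is denoted by $\mathcal G$.

We put $N=n+|R|$, and let $B\ge1$ be an integer upper bound on the weights. Weights are written in binary, and different demands may have the same ends. An instance is **plain** if all weights are 1 and no two demands have the same pair of ends. Our algorithms accept all instances, while Section IV proves hardness for plain ones. The classification therefore holds both for the traffic matrices of [25] and for the usual maximum edge-disjoint paths problem.

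*Definition 2.2:* A **bridge** is a link that lies on no cycle. Let $K$ be a component of the graph left by deleting all bridges. The **piece** of $K$ consists of $K$ and the bridges incident with it, whose other ends become leaves. The **cyclomatic number** of a connected graph is its number of links outside a spanning tree.

*Definition 2.3:* A triangle $cxy$ is **light at $c$** if, after possibly exchanging $x$ and $y$, node $y$ has degree 2, and $x$ has either degree 2, or degree 3 with its third link a bridge. The **heavy degree** of $c$ is the number of links at $c$ that are neither bridges nor in a triangle light at $c$.

For example, every node of a tree has heavy degree 0. So does the common node in a graph made of triangles glued at one node.

*Definition 2.4:* We use three graphs, called **petals**, each with a distinguished node $c$:

- the **square** is the cycle $c,x,q,y$;
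- the **bull** is the triangle $cxy$ with pendant links $xp$ and $yq$;
- the **cricket** is the triangle $cxy$ with pendant links $xp$ and $xq$.

A **flower** is formed from disjoint copies of one petal by identifying their nodes $c$ into a **hub**. The five **hard families** are the planar graphs of maximum degree at most three, the graphs $K_{2,r}$, the square flowers, the bull flowers and the cricket flowers.

A graph $H$ is a **topological minor** of $G$ if some subgraph of $G$ is a subdivision of $H$. A class *contains* a family if it contains all members of that family.

## III. A Polynomial Time Algorithm for Bounded Treewidth and Heavy Degree

The algorithm has three layers. We first cut the network at its bridges. Within a piece, we handle the leaves and light triangles at each node by matching. What remains has bounded degree and is handled by dynamic programming.

The first layer extends the table $\mathcal P(u,\alpha)$ of [25] from the links of a tree to arbitrary bridges.

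*Lemma 3.1:* An instance of **OLE** can be solved in polynomial time plus at most $2n$ calls to **OLE** on pieces of $G$. Each call has at most $|R|+1$ demands, of weight at most $|R|B+1$.

PROOF. The components $K$ and the bridges form a tree. Root it and process it bottom-up. When a non-root component $K$ is reached, everything below each of its child bridges has been reduced to one leaf. Let $X$ consist of the nodes of $K$ and these leaves. Let $uv$ be the parent bridge, with $u\in K$, and let $R_X$ be the current demands with both ends in $X$.

For $\alpha\in X$, let $\mathcal P(\alpha)$ be the maximum gain of a routing of $R_X$ that leaves some $u$–$\alpha$ path unused. We obtain it by one call on the piece of $K$, adding to $R_X$ a demand $(\alpha,v)$ of weight $|R|B+1$. Note that $\mathcal P(\alpha)\le\mathcal P(u)$.

Now delete $X\setminus\{u\}$ and $R_X$. For each demand $d$ with exactly one end $\alpha$ in $X$, move that end to $u$ and change the weight to
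$$\max\{0,\;w_d+\mathcal P(\alpha)-\mathcal P(u)\}.$$
At most one path crosses $uv$, and all others stay on their own side. Hence the old optimum equals $\mathcal P(u)$ plus the new optimum. An optimal new routing, with its zero-weight demands discarded, extends to an optimal old one by means of the stored solutions.

Weights never increase. The sets $X$ have total size at most $2(n-1)$, and one more call solves the root piece. □

For the second layer we use the following form of weighted matching, due to Edmonds and Johnson.

*Lemma 3.2 ([6], see [21, Ch. 36]):* Consider a system of linear equations and inequalities with integer data, in which the absolute values of the coefficients of each variable sum to at most 2. A linear function can be maximized over its 0/1 solutions in polynomial time. □

A **paw** at $c$ is a triangle $cxy$, possibly with one leaf $z$ attached to $x$. A **cluster** consists of a hub $c$, any number of leaves adjacent to $c$, and any number of paws that share only $c$.

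*Lemma 3.3:* **OLE** is solvable in polynomial time on clusters.

PROOF. By adding leaves without demands, assume that every paw has its node $z$. Call a demand *internal* if both ends lie in the set $\{x,y,z\}$ of one paw, and *external* otherwise. A path for an internal demand stays in its paw. A path for an external demand consists of one *tail* from $c$ to each end other than $c$. Thus, once the external demands are selected, the paws can be routed independently.

Fix a paw, and let $n_x,n_y,n_z$ count the tails ending at $x,y,z$. The tails can be routed exactly when $n_z\le1$ and $n_x+n_y+n_z\le2$. Let $\varphi(n_x,n_y,n_z)$ be the best internal gain compatible with them.

Let $a,b,a'$ be the largest weights of demands with ends $\{x,z\}$, $\{x,y\}$, $\{y,z\}$, respectively, or 0 if there is no such demand. Put $g=\max\{a+b,a'\}$ and $g_0=\varphi(0,0,0)\ge g$. If there is a tail, no internal path can pass through $c$, so internal paths use only $xy$ and $xz$. The table shows which of these two links the tails must use. In each case they can avoid the rest.

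| $(n_x,n_y,n_z)$ | Links needed by the tails | $\varphi$ |
|---|---|---|
| $(1,0,0),\ (0,1,0),\ (1,1,0)$ | neither | $g$ |
| $(0,0,1),\ (0,1,1)$ | $xz$ | $b$ |
| $(2,0,0),\ (0,2,0)$ | $xy$ | $a$ |
| $(1,0,1)$ | both | $0$ |

Write $j^+=\max\{j,0\}$. All eight entries satisfy
$$\varphi=g-(g-b)n_z-(g-a-b)(n_x-1)^+-b(n_x+n_z-1)^+-(g-a)(n_y-1)^+.\tag{1}$$
All four penalty coefficients are nonnegative because $g\ge a+b$.

Introduce a 0/1 variable $\xi_d$ for each external demand, and let $\xi(v)$ abbreviate the sum of these variables over the demands ending at $v$. For each leaf $v$ adjacent to $c$, require $\xi(v)\le1$. For each paw, introduce 0/1 variables $n_z,p_1,p_2,q_1,q_2,r_1,r_2,s$ and require
$$\xi(x)=p_1+p_2,\qquad \xi(y)=r_1+r_2,\qquad \xi(z)=n_z,$$
$$p_1+p_2+n_z=q_1+q_2,\qquad q_1+q_2+r_1+r_2+2s\le2.$$
Maximize $\sum_d w_d\xi_d$ plus, for each paw,
$$g+(g_0-g)s-(g-b)n_z-(g-a-b)p_2-bq_2-(g-a)r_2.\tag{2}$$

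For fixed $\xi$, the system is feasible exactly when the tails can be routed. It is best to set each of $p_2,q_2,r_2$ to 1 only when forced, and $s=1$ is possible exactly when the paw has no tail. By (1), the maximum of (2) is then $\varphi$. So the program has optimum $\mathcal G$, and a routing is recovered paw by paw.

Each $s$ occurs in one constraint, with coefficient 2. Every other variable occurs in at most two, with coefficients $\pm1$. Lemma 3.2 therefore applies. □

The third layer labels each remaining link with the demand that uses it. A cluster needs to know only the labels at its own hub.

**Algorithm 1 OLE-CORE** (for the piece of a component $K$)

**Step_1** Remove the leaves outside $K$. If $K$ is not itself a triangle, also remove $x$ and $y$ from every triangle $cxy$ of $K$ that is light at $c$ in $G$. Call the remainder the *core*. For each core node $c$, let $C_c$ be the cluster formed by $c$ and the removed parts attached to it.

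**Step_2** A *labeling* $\lambda$ gives each core link a demand or a blank. For each core node $c$ and each labeling of its core links, compute $f_c(\lambda)$ as follows. Call a demand *active* at $c$ if it labels an odd number of these links. If some active demand does not have exactly one end in $C_c$, set $f_c(\lambda)=-\infty$. Otherwise, find the maximum gain from demands with both ends in $C_c$, subject to also joining $c$ to the end in $C_c$ of each active demand, with all paths link-disjoint. Let $f_c(\lambda)$ be this gain plus half the weight of the active demands, or $-\infty$ if the connections are impossible.

**Step_3** Find a labeling that maximizes $\sum_c f_c(\lambda)$ and assemble the paths.

*Theorem 3.1:* Fix $t\ge1$ and $h\ge2$. On networks of treewidth at most $t$ in which all heavy degrees are at most $h$, **OLE** is solvable deterministically in time $N^{O(th)}$ times a polynomial in the input length.

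PROOF. By Lemma 3.1, it suffices to analyze Algorithm 1.

Suppose that $K$ is not a triangle and contains a triangle $cxy$ light at $c$. Then $x$ and $y$ have degree 2 in $K$, whereas $c$ has larger degree in $K$. Hence the removed pairs are disjoint and no hub is removed. The clusters therefore partition the nodes of the piece. The core has treewidth at most $t$ and maximum degree at most $h$.

Given a routing, label each core link with the demand using it. A path with both ends in one cluster stays there. Any other path runs to the hub of its first cluster, through the core, and into its last cluster. Thus $\sum_c f_c(\lambda)$ is at least the gain of the routing.

Conversely, suppose that this sum is finite. The links labeled $d$ have odd degree at an even number of nodes, and each such node is the hub of a cluster containing exactly one end of $d$. So either $d$ is active nowhere, or it is active at exactly the two hubs of its ends. In the latter case, the links labeled $d$ contain a path between those hubs. These paths and the local solutions form a routing of gain $\sum_c f_c(\lambda)$.

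Each value $f_c(\lambda)$ is computed by Lemma 3.3. We represent each required connection to a node other than $c$ by a demand heavier than all the ordinary demands together.

For Step_3, compute a tree decomposition of the core of width at most $t$ [2], and replace each bag by the set of core links incident with its nodes. The bags containing a given link form a subtree, and all arguments of each $f_c$ lie in one bag. Standard dynamic programming then maximizes the sum, with at most $(|R|+1)^{(t+1)h}$ labelings per bag. □

## IV. A Dichotomy for OLE

We now show that, among classes closed under topological minors, Theorem 3.1 covers every case that is not NP-hard.

*Lemma 4.1:* Let $r\ge3$. Suppose that neither $K_{2,r}$ nor any of the three flowers with $r$ petals is a topological minor of $G$. Then every node of $G$ has heavy degree less than $6r^3$.

PROOF. Fix a node $c$, and call its neighbors *marked*. If a subtree of $G-c$ has three marked nodes, two of them are nonadjacent in that subtree. The subtree therefore yields a cycle of length at least 4 through $c$, which is a subdivided square.

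We first show that each component $Q$ of $G-c$ has fewer than $2r^2$ marked nodes. Take a minimal subtree of $Q$ containing all of them. Its leaves are marked. A node of degree at least $r$ in this tree would give, together with $c$, a subdivision of $K_{2,r}$. So, after rooting the tree, every node has at most $r-1$ children.

Repeatedly cut off a minimal rooted subtree with at least three marked nodes. Each cut removes at most $2(r-1)+1$ marked nodes. If there were $2r^2$ marked nodes or more, we could make $r$ cuts and obtain a subdivided square flower with $r$ petals, a contradiction.

Next we count the components that contribute to the heavy degree. A component with one marked node is attached by a bridge and contributes nothing. Suppose that $Q$ has at least two marked nodes and yields no subdivided square through $c$. Then it has exactly two, $x$ and $y$, and the only $x$–$y$ path in $Q$ is the link $xy$. There are three cases.

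1. Both $x$ and $y$ have degree at least 3. They have no common neighbor in $Q$, so $Q$ yields a bull.
2. One of them has degree at least 4. Then $Q$ yields a cricket.
3. Up to symmetry, $\deg y=2$ and $\deg x\le3$. A third link at $x$ is the only link leaving $Q\setminus\{x,y\}$, so it is a bridge. The triangle is light at $c$, and $Q$ contributes nothing.

Petals from different components share only $c$. Hence fewer than $3r$ components contribute, each with fewer than $2r^2$ links. □

*Lemma 4.2:* For each hard family, **OLE** is NP-hard on plain instances whose network is a subgraph of a member of that family.

PROOF. Middendorf and Pfeiffer [19] proved that deciding whether all demands can be routed is NP-complete, even when the links and demand pairs together form a planar graph of maximum degree three. In such an instance a repeated demand pair is infeasible at once, so plain instances suffice.

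For $K_{2,r}$ we recall the argument of [8]. Take as demands the edges of a cubic graph $H$ on the $r$ nodes of degree 2. Every path uses at least two of the $2r$ links. Thus gain $r$ is possible exactly when $H$ has two disjoint perfect matchings, one routed through each of the other two nodes. This is equivalent to $H$ being 3-edge-colorable, which is NP-complete to decide [14].

For the flowers, we reduce from satisfiability with at most three occurrences of each variable [24]. By removing pure literals and negating variables, assume that each variable occurs at most twice positively and at most once negatively.

Attach to a hub $c$ one petal for each variable and one leaf for each clause. This is a subgraph of a flower. Associate the positive occurrences of a variable with the nodes $x$ and $y$ of its petal, one each, and the negative occurrence with $q$. For every occurrence, create a demand between its node and the leaf of its clause. Give each petal two more demands:

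| Petal | $d_1$ | $d_2$ |
|---|---|---|
| square | $(x,y)$ | $(q,c)$ |
| bull or cricket | $(p,q)$ | $(p,c)$ |

Each petal has the following properties.

1. The demands $d_1$ and $d_2$ cannot both be routed.
2. Any path for $d_1$ leaves no $q$–$c$ path.
3. Any path for $d_2$ leaves only one link of the petal at $c$.
4. Demand $d_1$ can be routed while leaving $cx$ and $cy$ free.
5. Demand $d_2$ can be routed while leaving a $q$–$c$ path free.

Let $L$ be the number of variables plus the number of clauses. Each clause leaf serves at most one demand, so Property 1 gives $\mathcal G\le L$.

Given a satisfying assignment, route $d_1$ for each true variable and $d_2$ for each false one. By Properties 4 and 5, each clause can also be joined to one of its true literals. The gain is $L$.

Conversely, a routing of gain $L$ serves every clause and routes $d_1$ or $d_2$ in every petal. By Properties 2 and 3, no petal serves both a positive and a negative occurrence. The served literals are therefore consistent and satisfy the formula. □

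*Theorem 4.1:* Let $\mathcal C$ be a class of simple graphs closed under topological minors. If $\mathcal C$ contains one of the five hard families, then **OLE** on $\mathcal C$ is NP-hard, even for plain instances. Otherwise **OLE** on $\mathcal C$ is solvable in deterministic polynomial time, with an exponent depending on $\mathcal C$.

PROOF. The first statement follows from Lemma 4.2. For the second, $\mathcal C$ misses some planar graph $H$ of maximum degree at most three. For such $H$, being a minor and being a topological minor are equivalent. Graphs excluding a fixed planar minor have bounded treewidth [20], so $\mathcal C$ has bounded treewidth.

Each of the other four families is a chain under the subgraph relation. Hence there is one $r\ge3$ for which Lemma 4.1 applies throughout $\mathcal C$. Theorem 3.1 completes the proof. □

No family in the list is redundant, because the topological minors of one family contain none of the other four. Only the first has bounded degree, and only it has unbounded treewidth. No two cycles of $K_{2,r}$ meet in exactly one node, while no flower contains a subdivided $K_{2,3}$. Among flowers, only square flowers have 4-cycles, only bull flowers have cycles with three nodes of degree at least 3, and only cricket flowers have two nodes of degree at least 4.

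## V. A $2^k(NB)^{O(1)}$ Time Algorithm for OLE

The exponent in Theorem 4.1 depends on the class. In this section we obtain a fixed exponent for networks close to a tree. Assume $m\ge1$, fix a spanning tree $T$, and let $F$ be the set of the $k$ links outside $T$. Put $M=B+1$.

The idea is to pad a routing until it uses every link exactly once. This condition can be enforced by making all loads odd and charging for length. The loads on $T$ turn out to be odd automatically once those on $F$ are.

Let $I$ be the following set of **items**:

- the demands;
- one zero-weight *link filler* with ends $u,v$ for every link $uv$;
- $\lfloor\deg(v)/2\rfloor$ zero-weight *node fillers* with both ends at $v$, for every node $v$.

A set $J\subseteq I$ is **balanced** if its items have exactly $\deg(v)$ ends at each node $v$. A **configuration** consists of a balanced set $J$ and, for each item of $J$, a walk of length at most $m$ from its first end to its second. Let $\ell_e$ be the total number of traversals of link $e$. The configuration is **odd** if $\ell_e$ is odd for every $e\in F$. Its **cost** is
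$$M\sum_{e\in E}\ell_e-\sum_{i\in J}w_i .$$

*Lemma 5.1:* The minimum cost of an odd configuration is $Mm-\mathcal G$. In every odd configuration of this cost, each link is traversed exactly once and the selected demands have total weight $\mathcal G$.

PROOF. Consider an odd configuration. At every node $v$, the sum $\sum_{e\ni v}\ell_e$ has the parity of the number of item ends at $v$, which is $\deg(v)$. Therefore the links with even $\ell_e$ form a subgraph in which all degrees are even. This subgraph lies in $T$, so it has no links. In particular, $\ell_e\ge1$ for every $e$.

Put $\eta=\sum_e(\ell_e-1)$. For each link, mark all but one of the items whose walks use it. At most $\eta$ items are marked, and the unmarked walks are pairwise link-disjoint. Hence $\sum_{i\in J}w_i\le\mathcal G+B\eta$, and the cost is at least
$$M(m+\eta)-\mathcal G-B\eta=Mm-\mathcal G+\eta.$$

Conversely, take an optimal routing and cover each unused link by its filler. Each time a path passes through a node, add a filler of that node with a walk of length zero. The result is an odd configuration of cost $Mm-\mathcal G$. Both claims follow. □

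For $k=0$, this replaces all the matchings of [25] by a single one. Take $\deg(v)$ copies of each node $v$, and join copies of $u$ and $v$ (possibly $u=v$) at cost $M\,\mathrm{dist}(u,v)-w(u,v)$, where $w$ is the traffic matrix. A minimum-cost perfect matching on these $2(n-1)$ nodes solves **OLET**. The proof above still applies, because link-disjoint paths in a tree cannot serve the same pair twice.

For general $k$, we use Lovász's Pfaffian method [17]. Algebraic matching has also been used for parity constraints by Geelen and Kapadia [13].

Take $2m$ coordinates $(v,j)$ with $0\le j<\deg(v)$. Number the item ends $1,\dots,2|I|$. If end number $\theta$ lies at $v$, give it the vector with entry $\theta^j$ at each $(v,j)$ and zeros elsewhere. Let $a_i,b_i$ be the vectors of the two ends $s_i,s_i'$ of item $i$.

For $|J|=m$, let $\Delta_J$ be the determinant whose columns are the consecutive pairs $a_i,b_i$, $i\in J$. If $J$ is balanced, then $\Delta_J$ is, up to sign, a product of nonzero Vandermonde determinants. Otherwise some node has more ends than coordinates, and $\Delta_J=0$. For arbitrary polynomials $f_i$, the standard Pfaffian expansion is
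$$\operatorname{Pf}\Big(\sum_{i\in I}f_i\,(a_ib_i^{\mathsf T}-b_ia_i^{\mathsf T})\Big)=\sum_{|J|=m}\Delta_J\prod_{i\in J}f_i.\tag{3}$$

To recover paths, we give each item a set $E_i\subseteq E$ of *permitted* links. For $\sigma\in\{\pm1\}^F$, let $S_{\sigma,i}$ be the adjacency matrix of $(V,E_i)$ with entry $\sigma_e$ for a link $e\in F$ and entry 1 for a link of $T$. With variables $\tau$ and $\rho_i$, let $A_\sigma$ be the matrix in (3) for
$$f_i=\rho_i\sum_{j=0}^{m}\tau^{Mj-w_i}\,\big(S_{\sigma,i}^{\,j}\big)_{s_is_i'}.$$
This is a polynomial, since the term $j=0$ vanishes unless $i$ is a node filler. Finally, define
$$\Phi=2^{-k}\sum_{\sigma\in\{\pm1\}^F}\Big(\prod_{e\in F}\sigma_e\Big)\operatorname{Pf}A_\sigma .$$

To *sample* $\Phi$ with error parameter $\delta$, draw all $\rho_i$ independently and uniformly from $\{1,\dots,Y\}$, where $Y=\lceil m(1+m|I|)/\delta\rceil$. Then compute the resulting polynomial in $\tau$.

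**Algorithm 2 OLE-PARITY**$(G,R,\delta)$

**Step_1** Set $E_i:=E$ for every item $i$.

**Step_2** Sample $\Phi$, and let $\kappa$ be its lowest exponent. If the sample is zero, report failure.

**Step_3** For each item $i$ and link $e$ in turn, remove $e$ from $E_i$ and sample $\Phi$ afresh. If the coefficient of $\tau^\kappa$ is zero, put $e$ back.

**Step_4** For each demand $d$ with $E_d\neq\emptyset$, output a path in $E_d$ between its ends.

*Theorem 5.1:* Algorithm 2 returns an optimal routing with probability at least $1-\delta$.

PROOF. Expand each Pfaffian by (3) and each matrix power into walks. A configuration using only permitted links appears with the factor
$$2^{-k}\sum_\sigma\prod_{e\in F}\sigma_e^{\ell_e+1},$$
which is 1 if the configuration is odd and 0 otherwise. Thus
$$\Phi=\sum_{\text{permitted odd configurations}}\Delta_J\Big(\prod_{i\in J}\rho_i\Big)\tau^{\mathrm{cost}}.$$
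Different sets $J$ give different monomials in $\rho$, and configurations with the same $J$ have the same nonzero coefficient. Nothing cancels. The coefficient of $\tau^j$ is therefore a nonzero polynomial in $\rho$, of degree $m$, exactly when a permitted odd configuration of cost $j$ exists.

Such a polynomial vanishes at a sample with probability at most $m/Y$ [22]. Each of the $1+m|I|$ decisions depends on the survival of one such coefficient, so all are correct with probability at least $1-\delta$. Assume that they are.

By Lemma 5.1, $\kappa=Mm-\mathcal G$. A permitted odd configuration of this cost survives Step_3; fix one. If its item $i$ is absent or does not use $e$, then this configuration was a witness for removing $e$ from $E_i$. Hence the nonempty sets $E_i$ are exactly the link sets of its nontrivial walks. By Lemma 5.1 they are disjoint, and the corresponding demands have weight $\mathcal G$. □

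*Theorem 5.2:* Suppose that every piece of $G$ has cyclomatic number at most $k$. Then, with probability at least $2/3$:

1. an optimal routing can be found in $2^k(NB)^{O(1)}$ time and $(NB)^{O(1)}$ space;
2. for $0<\varepsilon<1$, a routing of gain at least $(1-\varepsilon)\mathcal G$ can be found in time $2^k$ times a polynomial in the input length and $1/\varepsilon$.

PROOF. In a sample, $\Phi$ has degree at most $Mm^2$. Evaluate it at $\tau=0,1,\dots,Mm^2$ and interpolate. Each evaluation adds up at most $2^k$ Pfaffians, one at a time. The matrices have order $2m$ and integer entries whose bit length is polynomial in $N$, $B$ and $\log(1/\delta)$. Each Pfaffian is computed in polynomial time by elimination. The first claim follows from Lemma 3.1 and Theorem 5.1 with $\delta=1/(6n)$.

For the second, let $w_{\max}>0$ be the largest weight. Any one demand can be routed, so $\mathcal G\ge w_{\max}$. Round each weight down to a multiple of $\varepsilon w_{\max}/|R|$. This costs any routing at most $\varepsilon\mathcal G$. After scaling, the weights are integers at most $|R|/\varepsilon$, and the first claim applies. □

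We finally relate the factor $2^k$ to **Exact Cover**, which asks whether some of the given nonempty sets $S_1,\dots,S_q$ partition a universe $U$.

*Theorem 5.3:* Exact Cover with $|U|=k$ reduces in polynomial time to unit-weight **OLE** on $k$ cycles sharing one node, a network of cyclomatic number $k$.

PROOF. For each $u\in U$, take a cycle $c,x^u_1,\dots,x^u_q,y^u_1,\dots,y^u_q$. Order each set cyclically. For every $j$ and $u\in S_j$, create an *inner* demand $(x_j^u,y_j^u)$ and an *outer* demand $(y_j^u,x_j^{u'})$, where $u'$ is the successor of $u$ in $S_j$. A partition gives gain $2k$: route the inner demands of its sets away from $c$ and the outer ones through $c$.

Conversely, a path avoiding $c$ uses one of the $k$ links $x_q^uy_1^u$. Any other path uses two of the $2k$ links at $c$. So a routing of gain at least $2k$ uses all links at $c$. Moreover, each cycle $u$ carries a path avoiding $c$, from $x^u_{j(u)}$ to $y^u_{j(u)}$, where $u\in S_{j(u)}$.

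The path using $cy_q^u$ ends at some $y_i^u$ with $i\ge j(u)$. Its other end is some $x_i^{\pi(u)}$, reached through $cx_1^{\pi(u)}$, so $i\le j(\pi(u))$. Disjointness makes $\pi$ a permutation. Summing over $u$ forces $j(u)=i=j(\pi(u))$.

If this path serves an outer demand, then $\pi(u)$ is the successor of $u$ in $S_{j(u)}$. If it serves an inner demand, then $\pi(u)=u$ and the path avoiding $c$ serves an outer demand with the same ends. This forces $S_{j(u)}=\{u\}$, so again $\pi(u)$ is the successor. Hence $j$ is constant on every $S_{j(u)}$, and these sets partition $U$. □

Dell and Marx [5] proved that, for $d\ge3$ and $\varepsilon>0$, Exact Cover by $d$-element sets cannot be compressed in polynomial time to $O(k^{d-\varepsilon})$ bits unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Unless this inclusion holds, unit-weight **OLE** therefore has no polynomial kernel in the cyclomatic number, in contrast with the linear kernel for routing all demands [10].

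Theorem 5.3 also shows that a $(2-\varepsilon)^kN^{O(1)}$ time algorithm for unit weights would give a $(2-\varepsilon)^k(k+q)^{O(1)}$ time algorithm for Exact Cover. Faster covering algorithms were recently found for small sets [3], [15], but we know of none for sets of unrestricted size. We do not claim that the base 2 is optimal.

## VI. Conclusions

Assuming $\mathrm P\ne\mathrm{NP}$, a class of simple graphs closed under topological minors permits optimal lightpath establishment in polynomial time exactly when it contains none of the five hard families. Networks from any such class can replace the trees in the heuristic of [4]. When each piece is within $k$ links of a tree, the parity algorithm confines the dependence on $k$ to a factor $2^k$. That algorithm is randomized, and its exact version is pseudo-polynomial in the weights. We leave open whether either restriction can be removed.
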